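# Relay ADMM: Near-Optimal Distributed Machine Learning over Randomly Changing Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ workers train a model over a chain, each talks to only two neighbors, but the number of iterations grows in proportion to $N$. Elgabli et al. (2019) observed that this slowdown can disappear when the chain is redrawn at random every $\tau$ iterations. We determine what such redrawing can achieve. We propose Relay ADMM, which converges almost surely for all closed proper convex losses that admit a saddle point, and for every penalty. Its objective error after $T$ iterations is $O(\sqrt\tau/T)$. For condition number $\kappa$ it needs $O((\tau+\sqrt{\tau\kappa})\log(1/\epsilon))$ iterations, during which each worker transmits only $O((1+\sqrt{\kappa/\tau})\log(1/\epsilon))$ times. No bound depends on $N$ or on the dimension. We prove that the $\sqrt\tau$ dependence is optimal among zero-respecting algorithms up to a factor $\sqrt{\log(\tau+1)}$, whereas every deterministic schedule of chains costs a factor $\tau$. We also show that the convergence claim for Dynamic GADMM is false, and give a corrected version that attains the rates of parameter-server ADMM when $\tau=1$.

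## 1. Introduction

Much of distributed machine learning comes down to minimizing $\frac1N\sum_{n=1}^N f_n(\theta)$, where only worker $n$ knows $f_n$. With a parameter server, the Alternating Direction Method of Multipliers (ADMM) solves this problem under very weak assumptions (Boyd et al., 2011). It accepts nonsmooth losses and constraints, converges for every penalty, and has rates that do not depend on $N$. However, every worker must reach the server in every iteration.

Group ADMM (GADMM), due to Elgabli et al. (2019), replaces the server by a chain. The price is speed: for condition number $\kappa$, a fixed chain forces order $N\sqrt\kappa$ iterations instead of $\sqrt\kappa$ (Scaman et al., 2017). Elgabli et al. also proposed Dynamic GADMM (D-GADMM), in which the chain changes every $\tau$ iterations, either because workers move or by design. In their experiments, frequent random changes recovered the speed of the parameter server. This raises a basic question: *how much of the cost of a sparse network does random change remove, and how often must the network change?*

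We show that random change replaces the factor $N$ by $\sqrt\tau$. One might expect a factor $\tau$, since a worker meets new neighbors only once in $\tau$ iterations. That factor is indeed unavoidable for deterministic schedules. On a random chain, however, a model that keeps moving in one direction meets a new random worker at every hop. Our algorithm, *Relay ADMM*, uses such moving models in place of the server. Table 1 summarizes the strongly convex case.

| Network | Method | Iterations | Transmissions per worker |
|---|---|---|---|
| Parameter server | ADMM | $O(\sqrt\kappa)$ | $O(\sqrt\kappa)$ |
| One fixed chain | lower bound | $\Omega(N\sqrt\kappa)$ | |
| Deterministic chains | lower bound (Theorem 5) | $\Omega(\tau\sqrt\kappa)$ | |
| Random chains | **Relay ADMM** (Theorem 3) | $O(\sqrt{\tau\kappa})$ | $O(\sqrt{\kappa/\tau})$ |
| Random chains | lower bound (Theorem 5) | $\Omega(\sqrt{\tau\kappa/\log(\tau+1)})$ | |

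*Table 1: Cost per digit of accuracy at high accuracy, for $\kappa\ge\max(\tau,2)$ and $N\ge12\tau$.*

## 2. Related Works and Contributions

**Distributed Optimization.** Parameter-server ADMM has an $O(1/T)$ ergodic rate for convex losses (He and Yuan, 2012). For smooth strongly convex losses it needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations (Deng and Yin, 2016; Giselsson and Boyd, 2017). These are our benchmarks. If losses can be sampled independently, Point-SAGA uses $O((N+\sqrt{N\kappa})\log(1/\epsilon))$ proximal steps (Defazio, 2016), which is essentially optimal (Woodworth and Srebro, 2016).

**Communication Efficient Distributed Optimization.** The closest precedent for our square-root saving is the work of Lee et al. (2015). They run variance-reduced steps serially between global aggregations and obtain $\tilde O(1+\sqrt{\kappa/n})$ rounds with $n$ samples per machine. Shamir (2016) treats sampling without replacement for least squares, and Jin et al. (2025) show how to reuse samples. These methods rely on smoothness and on full gradients computed centrally. Passing a model from worker to worker is also an established idea (Bertsekas, 2011; Mao et al., 2020; Hendrikx, 2023).

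**Decentralized Optimization.** For arbitrarily changing graphs with Laplacian condition number $\chi$, the worst-case complexity is $\chi\sqrt\kappa\log(1/\epsilon)$ for smooth strongly convex losses and $\chi/\epsilon$ for Lipschitz losses (Kovalev et al., 2021, 2024). A chain has $\chi\asymp N^2$. Well-designed sparse topologies mix at a rate independent of $N$ (Song et al., 2022). With uniformly random partners, accelerated gossip methods for smooth strongly convex losses need $O(\sqrt\kappa\log(1/\epsilon))$ exchanges per worker (Hendrikx et al., 2019; Even et al., 2021; Nabli and Oyallon, 2023). If new partners arrive only every $\tau$ iterations, that count corresponds to order $\tau\sqrt\kappa\log(1/\epsilon)$ iterations. Randomized ADMM handles general convex losses (Iutzeler et al., 2013; Wei and Ozdaglar, 2013). It keeps a multiplier for every possible link, which here means $N-1$ multipliers per worker, each rarely updated.

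**Contribution.** We give an algorithm with a $\sqrt\tau$ overhead that needs no global aggregation, no knowledge of future chains, and only a constant number of vectors per worker. We prove a nearly matching lower bound and separate random from deterministic schedules. We also refute and repair the convergence claim for D-GADMM.

Several tools are borrowed. Comparing two orders that differ by a swap follows Hardt et al. (2016) and Nagaraj et al. (2019). Unbiased dual updates whose noise vanishes at consensus appear in Mishchenko et al. (2022) and Condat and Richtárik (2023). The lower bounds distribute the tridiagonal quadratic of Nesterov (2004) among workers, as do Arjevani and Shamir (2015), Lee et al. (2015) and Scaman et al. (2017).

Section 3 formulates the problem. Sections 4 and 5 present and analyze Relay ADMM. Section 6 gives two extensions, Section 7 gives the lower bounds, and Section 8 concludes. The longer proofs are in the appendices.

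## 3. Problem Formulation

Let $N\ge4$ be even, and let $f_1,\dots,f_N$ be closed, proper and convex on $\mathbb R^d$. We consider

$$\min_\theta F(\theta),\qquad F(\theta)=\frac1N\sum_{n=1}^N f_n(\theta).\tag{1}$$

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. For arrays $x=(x_1,\dots,x_N)$ of vectors, let

$$\bar x=\frac1N\sum_n x_n,\qquad \langle x,y\rangle=\frac1N\sum_n x_n\cdot y_n,\qquad \|x\|^2=\langle x,x\rangle,\qquad \operatorname{Var}(x)=\|x-\bar x\|^2 .$$

Thus $\operatorname{Var}(x)$ measures disagreement among workers. A single vector is identified with the constant array. The letters $c,C$ denote positive absolute constants.

Given a penalty $\rho>0$ and a dual variable $\alpha_n$, worker $n$ can solve the local problem

$$p_n(y)=\arg\min_\theta\Big[f_n(\theta)+\alpha_n\cdot\theta+\frac\rho2|\theta-y|^2\Big].\tag{2}$$

Starting from $\bar\alpha=0$, parameter-server ADMM repeats three steps:

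$$\theta_n\leftarrow p_n(z),\qquad z\leftarrow\bar\theta,\qquad \alpha_n\leftarrow\alpha_n+\rho(\theta_n-z).\tag{3}$$

**Network model.** As in Elgabli et al. (2019), an *iteration* consists of two communication rounds. In a round, workers may send messages to their neighbors. A *period* consists of $\tau$ iterations, where $1\le\tau\le N-1$. In each period the workers form a chain in a uniformly random order, independent of the losses and of all other periods. This happens if the chains come from shared randomness. It also happens if workers take new i.i.d. positions and the chain is built without regard to their labels. We do not count the cost of building the chain.

It is natural to try D-GADMM first. There, worker $n$ owns the multiplier $\lambda_n$ of the link to its right neighbor $r(n)$, and receives $\lambda_{l(n)}$ from its current left neighbor $l(n)$. Missing multipliers at the ends are zero. Workers at odd positions (heads), and then workers at even positions (tails), minimize

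$$f_n(\theta)+(\lambda_n-\lambda_{l(n)})\cdot\theta+\frac\rho2\sum_{m\sim n}|\theta-\theta_m|^2,$$

where the sum is over neighbors. Then $\lambda_n$ increases by $\rho(\theta_n-\theta_{r(n)})$. Elgabli et al. (2019, Algorithm 2 and Appendix D) claim that the residuals and the objective error tend to zero.

**Proposition 1.** *Let $N=4$, $d=1$ and $f_n(\theta)=\frac12(\theta-a_n)^2$ with $a=(0,1,-1,0)$. Suppose the chain is always 1–2–3–4 or 1–3–2–4, and switches infinitely often. Then for no $\rho>0$ and no initialization do the primal residuals and the objective error of D-GADMM both tend to zero.*

*Proof.* If both tend to zero, then $\theta_n^k\to0$ for all $n$, and $\lambda^{k+1}-\lambda^k\to0$. The optimality conditions of the updates give $\lambda_n^k-\lambda_{l(n)}^k=a_n+o(1)$. Sum along the chain from worker 1. This gives $\lambda_2^k=1+o(1)$ on the first chain and $\lambda_2^k=o(1)$ on the second, which contradicts $\lambda_2^{k+1}-\lambda_2^k\to0$ at the switches. ∎

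The original proof treats the optimal multipliers as fixed, but they depend on the chain. The simulations in that paper omit the exchange of multipliers, so Proposition 1 does not contradict them.

## 4. Proposed Algorithm: Relay ADMM

The **main idea** is to replace the server's update of $z$ by a pass of a model through about $\tau$ consecutive workers. Dual variables belong to workers rather than links, so their optimal values do not depend on the chain. They are updated on a new chain, which is independent of the quantities being exchanged.

Cut the chain into $b=\lceil N/(\tau+1)\rceil$ blocks of consecutive positions, with sizes differing by at most one. Every block has at most $\tau+1$ workers. Put

$$\ell=\lfloor N/b\rfloor-1,\qquad \eta=\frac1{24}.\tag{4}$$

Since $\ell+1\ge\max(2,\tau/2)$, we have $\tau/4\le\ell\le\tau$. Let $W$ be the operator that replaces each worker's vector by the mean over its current block. One pass along the block and one pass back compute it within a period.

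Worker $n$ stores $z_n$ and $\alpha_n$, both initially zero. A *cycle* of Relay ADMM consists of three periods.

**1) Relay.** In each block, let $i_0,\dots,i_\ell$ be the first $\ell+1$ workers. They pass along a model and its running sum:

$$u_0=z_{i_0},\qquad u_t=(1-\eta)u_{t-1}+\eta\,p_{i_t}(u_{t-1})\quad(1\le t\le\ell).\tag{5}$$

The results are copied to the whole block. Each of its workers sets $\tilde z_n=u_\ell$ and $v_n=\frac1\ell\sum_{t=0}^{\ell-1}u_t$.

**2) Averaging and local update.** On the second chain, with block average $W$, set

$$z^+=W\tilde z,\qquad y=Wv,\qquad \theta_n=p_n(y_n).\tag{6}$$

**3) Dual update.** On the third chain, with block average $W'$, set

$$\alpha^+=\alpha+\frac\rho8(\theta-W'\theta).\tag{7}$$

We write $(z^k,\alpha^k)$ for the state at the start of cycle $k\ge0$, and $\theta^k$ for the models computed in that cycle. Update (7) preserves $\bar\alpha=0$. In one cycle, a worker solves (2) at most twice and transmits at most six messages, each containing at most two vectors.

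## 5. Convergence Analysis

We assume that the consensus problem has a saddle point, that is, a pair $(\theta^\star,\alpha^\star)$ with

$$-\alpha_n^\star\in\partial f_n(\theta^\star)\ \text{ for all }n,\qquad \sum_n\alpha_n^\star=0.\tag{8}$$

This is equivalent to the assumption under which GADMM is analyzed. Let $R=|\theta^\star|$ and $\zeta=\|\alpha^\star\|$, so that $\zeta$ measures the heterogeneity of the workers at the optimum. The Lagrangian gap of an array $\theta$ is the nonnegative convex function

$$G(\theta)=\frac1N\sum_n f_n(\theta_n)-F(\theta^\star)+\langle\alpha^\star,\theta\rangle.\tag{9}$$

Let $w=(b-1)/(N-1)$, and note that $w\le1/(\ell+1)\le1/2$. Our Lyapunov function is

$$V_k=\frac{12\rho}{\ell}\Big(\|z^k-\theta^\star\|^2+\operatorname{Var}(z^k)\Big)+\frac{4}{(1-w)\rho}\|\alpha^k-\alpha^\star\|^2.\tag{10}$$

**Lemma 2.** *For every $\rho>0$, conditionally on the past at the start of cycle $k$,*

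$$\mathbb E\Big[V_{k+1}+G(\theta^k)+\frac\rho{16}\operatorname{Var}(\theta^k)\Big]\le V_k.\tag{11}$$

The proof is in Appendix A. The gain comes from the factor $1/\ell$ in (10): a cycle makes $\ell$ primal steps while the weight of the dual error stays constant. Two effects could destroy this gain. A relay samples workers without replacement, so its steps are biased, and different relays drift apart. We bound both effects by the squared lengths of the relay's own steps and the initial disagreement. The algorithm dissipates exactly these quantities, so no smoothness or bounded gradients are needed.

**Theorem 3.** *Assume (8), let $\rho>0$ be arbitrary, and put $H=\rho R^2+\tau\zeta^2/\rho$.*

*(i) Almost surely, all $\theta_n^k$ and $z_n^k$ converge to one minimizer of $F$, and $\alpha^k$ converges to a corresponding dual solution.*

*(ii) After $T=3\tau K$ iterations, the average $\hat\theta=\frac1K\sum_{k<K}\theta^k$ satisfies*

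$$\mathbb E\,G(\hat\theta)+\mathbb E\Big|\frac1N\sum_n f_n(\hat\theta_n)-F(\theta^\star)\Big|\le\frac{CH}{T},\qquad \sqrt{\mathbb E\operatorname{Var}(\hat\theta)}\le\frac{C\sqrt{\tau H/\rho}}{T}.$$

*(iii) If every $f_n$ is $L$-smooth and $\mu$-strongly convex, then after $T=3\tau K$ iterations*

$$\mathbb E\|z^K-\theta^\star\|^2\le\frac{CH}{\rho}\exp\Big(-\frac{cT}{\tau+\tau L/\rho+\rho/\mu}\Big).$$

*Proof.* See Appendix B. Part (i) uses the supermartingale property of $V_k$. Part (ii) telescopes (11) and (7). For part (iii), we show that the decrease in a cycle is a fixed fraction of $\mathbb EV_{k+1}$. ∎

For $\zeta,R>0$, the penalty $\rho=\sqrt\tau\,\zeta/R$ gives error $O(\sqrt\tau\,\zeta R/T)$. If the losses are $M$-Lipschitz, then $\zeta\le M$, and both bounds in (ii) with $\rho=\sqrt\tau M/R$ give

$$\frac1N\sum_n\mathbb EF(\hat\theta_n)-F(\theta^\star)=O\big(\sqrt\tau MR/T\big).$$

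In (iii), take $\rho=\sqrt{\tau\mu L}$ and write $\kappa=L/\mu$. The mean squared error falls to $\epsilon\,(R^2+\zeta^2/(\mu L))$ within

$$O\big((\tau+\sqrt{\tau\kappa})\log\tfrac1\epsilon\big)\ \text{iterations}\quad\text{and}\quad O\big((1+\sqrt{\kappa/\tau})\log\tfrac1\epsilon\big)\ \text{transmissions per worker}.$$

For constant $\tau$, these are the rates of parameter-server ADMM. For larger $\tau\le\kappa$, the iteration bound grows by $\sqrt\tau$ and the total communication bound falls by $\sqrt\tau$. At $\tau=N-1$, the total number of messages and of local solves is $O((N+\sqrt{N\kappa})\log(1/\epsilon))$. This matches the number of local solves that Point-SAGA needs with independent sampling.

## 6. Extensions to Head–Tail Updates and Arbitrary Topologies

**A corrected D-GADMM.** When $\tau=1$, the primal updates of GADMM can be kept. Fix the odd-numbered workers as heads and the even-numbered workers as tails, with workers $1$ and $N$ at the ends. In each iteration, order the other heads and the other tails independently and uniformly. Let $\Gamma_k$ be the Laplacian of the resulting chain. From $\theta^0=\alpha^0=0$, iterate

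$$\alpha^{k+1}=\alpha^k+\sigma\rho\,\Gamma_k\theta^k,\tag{12}$$

$$\theta_n^{k+1}=\arg\min_\theta\Big[f_n(\theta)+\alpha_n^{k+1}\cdot\theta+\frac\rho2\sum_{m\sim n}|\theta-\theta_m'|^2\Big].\tag{13}$$

Here $\theta'_m=\theta_m^k$ if $n$ is a head, and $\theta'_m=\theta_m^{k+1}$ if $n$ is a tail. On a fixed chain with $\sigma=1$, this is GADMM with $\alpha_n=\lambda_n-\lambda_{n-1}$. On changing chains, it postpones the dual update until the new chain has been drawn.

**Theorem 4.** *Assume (8). Let $\sigma=1/1536$, $\rho>0$ and $H=\rho R^2+\zeta^2/\rho$. Then $\hat\theta=\frac1T\sum_{k=1}^T\theta^k$ satisfies the bounds of Theorem 3(ii) with $\tau=1$. If every $f_n$ is $L$-smooth and $\mu$-strongly convex, then*

$$\mathbb E\,G(\theta^{T+1})\le CH\exp\Big(-\frac{cT}{1+L/\rho+\rho/\mu}\Big).$$

The proof is in Appendix C. We have not optimized $\sigma$ or the constants in (4) and (7).

**Arbitrary topologies.** Elgabli et al. (2019) ask what can be done when no efficient chain exists. Suppose that in each period the network is any connected graph, and workers occupy its vertices in an independent, uniformly random order.

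We use the classical ordering associated with Sekanina (1960). Follow a depth-first tour of a spanning tree. List even-depth vertices at their first visit and odd-depth vertices at their last visit. Each step from odd to even depth has a listed visit at one end, so consecutive listed vertices are at most three steps apart. The paths between them use each link at most once in each direction.

The list is a uniformly random chain, and three physical rounds simulate one of its rounds. Hence Theorem 3 holds on any such sequence of graphs if each graph lasts $6\tau$ rounds.

## 7. Lower Bounds

Call a set $I$ of coordinates *closed* for a differentiable loss $f$ if $\nabla f(x)$ is supported in $I$ whenever $x$ is. Let $I_n(0)$ be the smallest set closed for $f_n$. Let $I_n(t)$ be the smallest set closed for $f_n$ that contains $I_m(t-1)$ for $m=n$ and for all neighbors $m$ in round $t$. An algorithm is *zero-respecting* if all vectors held by worker $n$ after round $t$ are supported in $I_n(t)$.

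This class allows arbitrary linear combinations, unlimited gradient and proximal steps, unlimited message sizes, and advance knowledge of all chains. It contains the linear-span methods started at zero, including those of this paper.

**Theorem 5.** *Let $N\ge12\tau$, $T\ge\tau\log(4N)$ and $\gamma=\log(4\tau+1)/(2\tau)$. In each case below there are convex quadratic losses, in some finite dimension, for which the outputs $\theta_n$ of every zero-respecting algorithm after $T$ iterations satisfy the stated bound.*

*(i) For random chains and any $\kappa=L/\mu\ge2$, the losses are $L$-smooth and $\mu$-strongly convex, and with probability at least $3/4$,*

$$\min_n|\theta_n-\theta^\star|^2\ge\tfrac12R^2\exp\big(-CT\sqrt{\gamma/\kappa}\big)>0.$$

*(ii) For random chains and any $R,\zeta_0>0$, the losses have $|\theta^\star|=R$ and $\zeta\le\zeta_0$, and with probability at least $3/4$,*

$$G(\theta)\ge\frac{c\,\zeta_0R}{\sqrt\gamma\,T}.$$

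*(iii) For any deterministic sequence of chains, each lasting one period, and any $\kappa=L/\mu\ge2$, the losses are $L$-smooth and $\mu$-strongly convex, and*

$$\min_n|\theta_n-\theta^\star|^2\ge\tfrac12R^2\exp\Big(-\frac{CT}{\tau\sqrt\kappa}\Big)>0.$$

The proof is in Appendix D. Since $1/\gamma\asymp\tau/\log(\tau+1)$, the convex rate of Relay ADMM is optimal up to $O(\sqrt{\log(\tau+1)})$. The same holds for its linear rate when $\kappa\ge\tau$. Part (iii) shows that no deterministic schedule, however well it mixes, gives the $\sqrt\tau$ dependence for all losses.

## 8. Conclusions and Future Work

Redrawing a chain at random every $\tau$ iterations removes the dependence on the number of workers. What remains is a factor of about $\sqrt\tau$ in the number of iterations. Relay ADMM attains it under the same assumptions as ADMM, while reducing the bound on transmissions by the same factor.

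The $\sqrt{\log(\tau+1)}$ gap remains open. Our proofs use independent uniform chains, so correlated mobility needs further work. We have also not determined whether the variant simulated by Elgabli et al. (2019), which takes a unit dual step on the old chain, converges for all convex losses.

## Appendix A. Proof of Lemma 2

**Normalization.** Replace $f_n$ by

$$\theta\mapsto\big[f_n(\theta^\star+\theta)-f_n(\theta^\star)+\alpha_n^\star\cdot\theta\big]/\rho.$$

Subtract $\theta^\star$ from all primal variables, and replace $\alpha$ by $(\alpha-\alpha^\star)/\rho$. This preserves the form of the updates and divides $V,G,\mu,L$ by $\rho$. We may therefore assume

$$\rho=1,\qquad\theta^\star=0,\qquad\alpha^\star=0,\qquad f_n\ge f_n(0)=0,\qquad G(\theta)=\frac1N\sum_nf_n(\theta_n).$$

Let $\mu\ge0$ be a common modulus of strong convexity, possibly zero. Fix the state $(z,\alpha)$ at the start of a cycle. Expectations are over the three chains of that cycle.

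The Moreau envelope

$$e_n(u)=\min_\theta\big[f_n(\theta)+\alpha_n\cdot\theta+\tfrac12|\theta-u|^2\big]$$

is convex, with 1-Lipschitz gradient $u-p_n(u)$. Put $\bar e=\frac1N\sum_ne_n$.

The relays of all blocks have the same law. Consider one of them, and extend $(i_0,\dots,i_\ell)$ to a uniform permutation $(i_0,\dots,i_{N-1})$. Let $g_t=\nabla e_{i_t}(u_{t-1})$, so that $u_t=u_{t-1}-\eta g_t$. Define

$$D_t=\mathbb E|g_t|^2,\qquad D=\frac1\ell\sum_{t=1}^\ell D_t,\qquad P=\frac1\ell\sum_{t=1}^\ell\mathbb E|u_{t-1}-g_t|^2 .$$

**Step 1: one relay step.** Let $p=u_{t-1}-g_t=p_{i_t}(u_{t-1})$. The vector $g_t$ is a subgradient at $p$ of the function $\theta\mapsto f_{i_t}(\theta)+\alpha_{i_t}\cdot\theta$, which vanishes at $0$. Hence

$$g_t\cdot p\ge f_{i_t}(p)+\alpha_{i_t}\cdot p+\tfrac\mu2|p|^2,\quad\text{that is,}\quad g_t\cdot u_{t-1}\ge e_{i_t}(u_{t-1})+\tfrac12|g_t|^2+\tfrac\mu2|p|^2 .$$

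Expanding $|u_t|^2$ with $\eta=1/24$ gives

$$e_{i_t}(u_{t-1})+\tfrac{23}{48}|g_t|^2+\tfrac\mu2|u_{t-1}-g_t|^2\le12\big(|u_{t-1}|^2-|u_t|^2\big).\tag{A.1}$$

**Step 2: swapping two workers.** Set $\Delta_0=4\operatorname{Var}(z)$, $\Delta_s=4\eta^2D_s$ for $1\le s\le\ell$, and $\Delta_s=0$ for $s>\ell$. Let

$$\Delta=\frac1\ell\sum_s\Delta_s=\frac{4\operatorname{Var}(z)}\ell+\frac D{144}.$$

Let $u'$ be the relay obtained by swapping positions $s<s'$ of the permutation. It has the same law as $u$. At steps other than $s,s'$, both relays apply the same nonexpansive map. At a step $t\in\{s,s'\}$ with $t\ge1$, their distance grows by at most $\eta(|g_t|+|g'_t|)$, whose $L^2$ norm is at most $\sqrt{\Delta_t}$. Their initial distance is zero unless $s=0$, when its $L^2$ norm is at most $\sqrt{\Delta_0}$. Therefore

$$\big(\mathbb E|u_t-u'_t|^2\big)^{1/2}\le\mathbf 1_{s\le t}\sqrt{\Delta_s}+\mathbf 1_{s'\le t}\sqrt{\Delta_{s'}}.\tag{A.2}$$

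We first use (A.2) to bound the bias. Fix $1\le t\le\ell$. For $s\ge t$, symmetry gives $\mathbb Ee_{i_s}(u_{t-1})=\mathbb Ee_{i_t}(u_{t-1})$. For $s<t$, swap positions $s$ and $t$. Smoothness and the inequality $g\cdot h\le\frac14|g|^2+|h|^2$ give

$$\mathbb Ee_{i_s}(u_{t-1})=\mathbb Ee_{i_t}(u'_{t-1})\le\mathbb Ee_{i_t}(u_{t-1})+\tfrac14D_t+\tfrac32\Delta_s .$$

Average over all $N$ positions and use $\ell<N$:

$$\mathbb E\bar e(u_{t-1})\le\mathbb Ee_{i_t}(u_{t-1})+\tfrac14D_t+\tfrac32\Delta.\tag{A.3}$$

Next we bound the spread of the relays. The random transposition walk has spectral gap $2/N$ (Diaconis and Shahshahani, 1981). Equivalently, for a uniform permutation $\pi$ and any vector-valued function $\varphi$,

$$\mathbb E|\varphi-\mathbb E\varphi|^2\le\frac1{2N}\sum_{s<s'}\mathbb E\big|\varphi(\pi)-\varphi(\pi\circ(s\,s'))\big|^2 .$$

By (A.2), this gives $\mathbb E|u_t-\mathbb Eu_t|^2\le\frac1N\sum_{s<s'}(\Delta_s+\Delta_{s'})\le\ell\Delta$. By convexity, the same bound holds for the time average of the $u_t$. All blocks have the same expected time average, so

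$$\mathbb E\operatorname{Var}(v)\le\ell\Delta.\tag{A.4}$$

Now combine (A.1) and (A.3), and average over $t$. We have $\mathbb E|u_0|^2=\|z\|^2$ and $\mathbb E|u_\ell|^2=\mathbb E\|\tilde z\|^2$. Jensen's inequality gives

$$\mathbb E\bar e(\bar v)+\tfrac{11}{48}D+\tfrac\mu2P-\tfrac32\Delta\le\frac{12}\ell\big(\|z\|^2-\mathbb E\|\tilde z\|^2\big).\tag{A.5}$$

**Step 3: averaging.** As an $N\times N$ matrix, $W$ is an orthogonal projection of rank $b$ that fixes constants. Its expectation commutes with all permutations. Taking traces shows that $\mathbb EW$ acts on zero-mean arrays as multiplication by $w$. Thus, for a fixed array $x$,

$$\mathbb E[x-Wx]=(1-w)(x-\bar x),\quad\mathbb E\operatorname{Var}(Wx)=w\operatorname{Var}(x),\quad\mathbb E\|x-Wx\|^2=(1-w)\operatorname{Var}(x).\tag{A.6}$$

The second chain is independent of $(\tilde z,v)$. Using $w\le1/(\ell+1)\le1/2$ and (A.4), we obtain

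$$\mathbb E\big[\|z^+\|^2+\operatorname{Var}(z^+)\big]\le\mathbb E\|\tilde z\|^2,\qquad\mathbb E\operatorname{Var}(y)\le\Delta.\tag{A.7}$$

Let $r=y-\theta$, so that $r_n=\nabla e_n(y_n)$ and $e_n(y_n)=f_n(\theta_n)+\alpha_n\cdot\theta_n+\frac12|r_n|^2$. Since $\bar y=\bar v$, convexity of the $e_n$ gives

$$\begin{aligned}\bar e(\bar v)&\ge G(\theta)+\langle\alpha,\theta\rangle+\tfrac12\|r\|^2+\langle r,\bar y-y\rangle\\&\ge G(\theta)+\langle\alpha,\theta\rangle+\tfrac14\|r\|^2-\operatorname{Var}(y).\end{aligned}\tag{A.8}$$

**Step 4: the dual update.** The third chain is independent of $\theta$. By (A.6) and $\bar\alpha=0$,

$$\frac4{1-w}\big(\mathbb E\|\alpha^+\|^2-\|\alpha\|^2\big)=\mathbb E\langle\alpha,\theta\rangle+\tfrac1{16}\mathbb E\operatorname{Var}(\theta).\tag{A.9}$$

Also $\mathbb E\operatorname{Var}(\theta)\le2\mathbb E\|r\|^2+2\Delta$. Combine (A.5) with (A.7)–(A.9). The terms $\mathbb E\langle\alpha,\theta\rangle$ cancel, leaving

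$$\mathbb EV^+-V\le-\mathbb EG(\theta)-\tfrac18\mathbb E\|r\|^2-\tfrac\mu2P-\tfrac{11}{48}D-\frac{12\operatorname{Var}(z)}\ell+\tfrac{21}8\Delta .$$

Substitute the value of $\Delta$. Since $\frac{11}{48}-\frac{21}{1152}>\frac15$ and $12-\frac{21}2>1$,

$$\mathbb EV^++\Xi\le V,\qquad \Xi:=\mathbb EG(\theta)+\tfrac18\mathbb E\|r\|^2+\tfrac\mu2P+\tfrac15D+\frac{\operatorname{Var}(z)}\ell.\tag{A.10}$$

Finally, $\frac1{16}\mathbb E\operatorname{Var}(\theta)\le\frac18\mathbb E\|r\|^2+\frac18\Delta\le\Xi-\mathbb EG(\theta)$. This proves (11). ∎

## Appendix B. Proof of Theorem 3

*Proof of statement (i).* By (A.10), $\sum_k\mathbb E\,\Xi_k<\infty$. In each cycle, (5) gives $\mathbb E|\bar v-\bar z|^2\le2\operatorname{Var}(z)+2\eta^2\ell^2D$, and we have $\bar\theta=\bar v-\bar r$. Hence, almost surely,

$$r^k\to0,\qquad\operatorname{Var}(z^k)\to0,\qquad\theta_n^k-\bar z^k\to0\ \text{ for all }n.$$

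We finish with the standard stochastic Fejér argument (Combettes and Pesquet, 2015), in the original variables. For each saddle point, $V_k$ is a nonnegative supermartingale, so it converges almost surely. Its square root is the distance from $(z^k,\alpha^k)$ to that saddle point in a fixed norm. Using a countable dense set of saddle points, we see that almost surely $V_k$ converges for all saddle points simultaneously.

The state is therefore bounded and has a cluster point $(\theta^\circ,\alpha^\circ)$, whose primal part is a constant array. We have $\rho r_n^k-\alpha_n^k\in\partial f_n(\theta_n^k)$, and the graph of $\partial f_n$ is closed. So the cluster point satisfies (8). For this saddle point, $V_k$ converges and has a subsequence tending to zero. Hence $V_k\to0$.

*Proof of statement (ii).* Use the normalization of Appendix A. Summing (11) gives

$$\mathbb EG(\hat\theta)\le V_0/K,\qquad\sum_k\mathbb E\operatorname{Var}(\theta^k)\le16V_0,\qquad\mathbb E\|\alpha^k\|^2\le V_0/4 .$$

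By (7) and (A.6),

$$\alpha^K-\alpha^0=\frac{1-w}8\sum_{k<K}(\theta^k-\bar\theta^k)+Z_K,$$

where $Z_K$ is a martingale with $\mathbb E\|Z_K\|^2\le\frac1{64}\sum_k\mathbb E\operatorname{Var}(\theta^k)\le V_0/4$. The triangle inequality in $L^2$ gives $\frac K{16}(\mathbb E\operatorname{Var}(\hat\theta))^{1/2}\le\frac32\sqrt{V_0}$. In the original variables,

$$\mathbb EG(\hat\theta)\le\frac{V_0}K,\qquad\sqrt{\mathbb E\operatorname{Var}(\hat\theta)}\le\frac{24\sqrt{V_0/\rho}}K .$$

By (9), the absolute objective error is at most $G(\hat\theta)+\zeta\operatorname{Var}(\hat\theta)^{1/2}$. Since $\zeta\le\frac12\sqrt{\rho V_0}$, its expectation is at most $13V_0/K$. It remains to substitute $V_0\le48H/\tau$ and $K=T/(3\tau)$.

*Proof of statement (iii).* Normalize again and fix one cycle. We bound $\mathbb EV^+$ by a multiple of $\Xi$.

For the dual part, $r_n-\alpha_n=\nabla f_n(\theta_n)$ and $|\nabla f_n|^2\le2Lf_n$. Therefore

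$$\|\alpha\|^2\le2\mathbb E\|r\|^2+4L\,\mathbb EG(\theta)\le(16+4L)\,\Xi,$$

$$\mathbb E\|\alpha^+\|^2\le2\|\alpha\|^2+\tfrac1{32}\mathbb E\operatorname{Var}(\theta)\le C(1+L)\,\Xi .$$

For the primal part, $f_n\ge0$ implies $e_n(u)\ge\alpha_n\cdot u-\frac12|\alpha_n|^2$, so $\bar e\ge-\frac12\|\alpha\|^2$. Then (A.1) and (A.3) give

$$12\big(\mathbb E|u_t|^2-\mathbb E|u_{t-1}|^2\big)\le\tfrac12\|\alpha\|^2+\tfrac14D_t+\tfrac32\Delta .$$

Sum over $t=s+1,\dots,\ell$, and average over $s=0,\dots,\ell-1$. Since $\frac1\ell\sum_{s<\ell}\mathbb E|u_s|^2\le2P+2D$,

$$\frac{12}\ell\mathbb E\|\tilde z\|^2\le\frac{24(P+D)}\ell+\tfrac12\|\alpha\|^2+\tfrac14D+\tfrac32\Delta\le C\Lambda\,\Xi,\qquad\Lambda:=1+L+\frac1{\tau\mu}.$$

With (A.7), this gives $\mathbb EV^+\le C\Lambda\Xi$. Then (A.10) gives $\mathbb EV^+\le e^{-c/\Lambda}V$. In the original variables, $\Lambda=1+L/\rho+\rho/(\tau\mu)$ and $\|z^K-\theta^\star\|^2\le\tau V_K/(12\rho)$. The claim follows. ∎

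## Appendix C. Proof of Theorem 4

Normalize as in Appendix A. Let $h$ range over heads and $t$ over tails, and let $m(x)$ be the mean of $x$ over the tails. The degrees $d_t\in\{1,2\}$ do not change between iterations. Define

$$\Phi(x)=\frac1N\sum_td_t|x_t|^2,\qquad S(x)=\frac1N\sum_t|x_t-m(x)|^2\le\Phi(x),$$

$$A_k=\frac1N\sum_{h\sim t}|\theta_h^{k+1}-\theta_t^k|^2,\qquad B_k=\frac1N\sum_{h\sim t}|\theta_h^{k+1}-\theta_t^{k+1}|^2,$$

where the last two sums run over the links of chain $k$.

**Mixing.** Any two tails are consecutive among the tails with probability at least $1/(N/2-1)$. So for fixed $x$, the expected sum of $|x_t-x_{t'}|^2$ over consecutive tails is at least $NS(x)$. A head lies between each such pair, and $|x_t-x_{t'}|^2\le2|a-x_t|^2+2|a-x_{t'}|^2$ for every vector $a$. With $\bar\Gamma=\mathbb E\Gamma_k$, it follows that

$$\mathbb ES(\theta^k)\le2\mathbb EA_k,\qquad S(x)\le2\langle x,\bar\Gamma x\rangle.\tag{C.1}$$

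Pairing each head with the tail on its right gives, for every chain,

$$\operatorname{Var}(x)\le\|x-m(x)\|^2\le2\langle x,\Gamma_kx\rangle+3S(x).\tag{C.2}$$

Hence $\operatorname{Var}(x)\le8\langle x,\bar\Gamma x\rangle$. Each $\Gamma_k$ has norm at most 4. The inverse $Q$ of $\bar\Gamma$ on zero-mean arrays therefore has spectrum in $[1/4,8]$. Write $\|a\|_Q^2=\langle a,Qa\rangle$, and note that $\|\Gamma_kx\|_Q^2\le128\operatorname{Var}(x)$.

**Descent.** By (13),

$$g_n:=-\alpha_n^{k+1}-\sum_{m\sim n}(\theta_n^{k+1}-\theta'_m)\in\partial f_n(\theta_n^{k+1}).$$

We have $G(\theta^{k+1})\le\langle g,\theta^{k+1}\rangle$. Apply $2(a-a')\cdot a'=|a|^2-|a'|^2-|a-a'|^2$ at both ends of each link to get

$$G(\theta^{k+1})\le-\langle\alpha^{k+1},\theta^{k+1}\rangle+\tfrac12\big(\Phi(\theta^k)-\Phi(\theta^{k+1})-A_k-B_k\big).$$

Chain $k+1$ is independent of $(\alpha^{k+1},\theta^{k+1})$, so

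$$\frac1{2\sigma}\mathbb E\big[\|\alpha^{k+2}\|_Q^2-\|\alpha^{k+1}\|_Q^2\big]\le\mathbb E\langle\alpha^{k+1},\theta^{k+1}\rangle+64\sigma\,\mathbb E\operatorname{Var}(\theta^{k+1}).$$

By (C.2) and $\sigma=1/1536$, the last term is at most $\mathbb E[B_k/12+S(\theta^{k+1})/8]$. Set

$$U_k=\mathbb E\Big[\tfrac12\Phi(\theta^k)-\tfrac18S(\theta^k)+\tfrac1{2\sigma}\|\alpha^{k+1}\|_Q^2\Big]\ge0.$$

Adding the two inequalities and using (C.1) gives

$$U_{k+1}+\mathbb E\big[G(\theta^{k+1})+\tfrac14A_k+\tfrac14B_k\big]\le U_k.\tag{C.3}$$

**Rates.** Summing (C.3) gives $\mathbb EG(\hat\theta)\le U_0/T$. By (C.1) and (C.2), it also gives $\sum_{k\ge1}\mathbb E\operatorname{Var}(\theta^k)\le24U_0$. Now

$$\alpha^{T+1}-\alpha^1=\sigma T\,\bar\Gamma\hat\theta+Z_T,$$

where $Z_T$ is a martingale. Both $Z_T$ and the left side have second moment at most $CU_0$. Thus $\mathbb E\operatorname{Var}(\hat\theta)\le CU_0/T^2$, and the objective bound follows as in Appendix B.

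In the smooth strongly convex case,

$$\|\theta^{k+1}\|^2\le\frac2\mu G(\theta^{k+1}),\qquad\|g\|^2\le2LG(\theta^{k+1}),\qquad\|\alpha^{k+1}+g\|^2\le2A_k+2B_k .$$

By (12), $U_{k+1}\le C\,\mathbb E[\|\theta^{k+1}\|^2+\|\alpha^{k+1}\|^2]$. Therefore

$$U_{k+1}\le C(1+L+1/\mu)(U_k-U_{k+1}),$$

which gives geometric decay. Finally, $\mathbb EG(\theta^{T+1})\le U_T$, and undoing the normalization turns $U_0$ into a quantity at most $CH$. ∎

## Appendix D. Proof of Theorem 5

**The losses.** Fix an integer $J\ge1$ and let $d=2J$. Take sets of workers $A_0,\dots,A_d$, each of size $pN\ge1$. Let $\nu=(L-\mu)/4$, and let $q\in(0,1)$ solve $\mu q=\nu p(1-q)^2$. For $x=(x_1,\dots,x_d)\in\mathbb R^d$, with $x_0:=1$, define

$$\psi_j(x)=\tfrac12(x_j-x_{j+1})^2\ \ (0\le j<d),\qquad\psi_d(x)=\tfrac12(1-q)x_d^2,$$

$$f_n(x)=\frac\mu2|x|^2+\nu\sum_{j:\,n\in A_j}\psi_j(x).$$

The Hessian of $\sum_j\psi_j$ is at most $4I$, so each $f_n$ is $L$-smooth and $\mu$-strongly convex. Substitution shows that $F$ is minimized at $\theta^\star=(q,q^2,\dots,q^d)$. Moreover,

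$$\log\frac1q\le\frac{1-q}{\sqrt q}=\omega:=\frac2{\sqrt{(\kappa-1)p}}.$$

If $x$ is supported in $\{1,\dots,J-1\}$, then

$$|x-\theta^\star|^2\ge q^{2J}\sum_{j=1}^Jq^{2j}\ge\tfrac12e^{-2\omega J}R^2.\tag{D.1}$$

**Routes.** Measure time in rounds. For a sequence of workers $(n_0,\dots,n_j)$, let $t_0=0$. Let $t_i$ be the earliest time at which a message held by $n_{i-1}$ at time $t_{i-1}$ can reach $n_i$. Call the sequence a *route* if $n_i\in A_i$ for all $i$.

We claim that if $I_n(t)\not\subset\{1,\dots,j\}$, then there is a route $(n_0,\dots,n_j)$ from whose end a message can reach $n$ by time $t$. Use induction on $t$ and then on $j$. Suppose $n$ or one of its neighbors already had a coordinate larger than $j$ at time $t-1$. Then use that worker's route. Otherwise $\{1,\dots,j\}$ is not closed for $f_n$, which forces $n\in A_j$. Append $n$ to the route for $j-1$, or start a route if $j=0$.

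Consequently, (D.1) applies to all outputs unless some route has $t_{J-1}\le2T$.

**Counting routes on random chains.** Note that $0.8/\tau\le\gamma<1$, so $\gamma N\ge9$. Take $pN=\lfloor\gamma N/9\rfloor$, which gives $\gamma/18\le p\le\gamma/9$. Choose the sets $A_j$ independently and uniformly, and fix any sequence of chains.

Let $k(t)$ be the index of the period containing round $t$, counted from zero, with $k(0)=0$. Define

$$\phi(t)=e^{-\gamma t}(4\tau+1)^{-k(t)}\ge e^{-2\gamma t}.$$

Flood a message from one worker at time $t$. During one period, the number of informed workers grows by a factor of at most $4\tau+1$. Within a period, each initially informed worker accounts for at most two new workers per round. Thus at most $2(4\tau+1)^{k(t+s)-k(t)}$ workers are first reached at time $t+s$. The sum of $\phi$ over all workers' arrival times is therefore at most

$$\phi(t)\Big(1+2\sum_{s\ge1}e^{-\gamma s}\Big)\le\frac3\gamma\,\phi(t).$$

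Iterating, the sum of $\phi(t_{J-1})$ over all sequences of $J$ workers is at most $N(3/\gamma)^J$. So at most $N(3/\gamma)^Je^{4\gamma T}$ sequences have $t_{J-1}\le2T$. Each is a route with probability $p^J$. The probability that any of them is a route is at most $Ne^{4\gamma T-J}$.

Choose $J=\lceil4\gamma T+\log(4N)\rceil$. The probability is then at most $1/4$, and $T\ge\tau\log(4N)$ gives $J\le7\gamma T$. By averaging, there are fixed sets $A_j$ for which (D.1) holds for all outputs with probability at least $3/4$ over the chains.

*Proof of statement (i).* For $\kappa\ge2$ we have $\omega\le12/\sqrt{\kappa\gamma}$. Substitute this and $J\le7\gamma T$ into (D.1).

*Proof of statement (ii).* Choose $\kappa$ with $(\kappa-1)p=4J^2$. Then $\omega=1/J$, $q\ge1/e$ and $\kappa\le C\gamma T^2$. By (D.1) and strong convexity, $G(\theta)\ge\mu R^2/(4e^2)$.

The number $\zeta^2$ is the variance of the vectors $\nabla f_n(\theta^\star)$ across workers. It is therefore at most the mean of $|\nabla f_n(\theta^\star)-\mu\theta^\star|^2$. We have $|\nabla\psi_j(\theta^\star)|^2\le2(1-q)^2q^{2j}$, and each coordinate occurs in two of the $\psi_j$. Using $R^2\ge q^2$,

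$$\zeta^2\le4\nu^2p(1-q)^2(1+R^2)\le L\mu\,q(1+R^2)\le4L\mu R^2.$$

With $\zeta_0=2\mu\sqrt\kappa\,R$, this gives $\zeta\le\zeta_0$ and

$$G(\theta)\ge\frac{c\,\zeta_0R}{\sqrt\kappa}\ge\frac{c'\,\zeta_0R}{\sqrt\gamma\,T}$$

for an absolute constant $c'>0$. Rescaling the variable and the losses gives any prescribed $R$ and $\zeta_0$.

*Proof of statement (iii).* Let $A_{2k}$ and $A_{2k+1}$ be the first and last $\lceil N/4\rceil$ workers of the chain in period $k$. Their distance on that chain is at least $N/2-1>2\tau$. By induction, every route has $t_{2k}\ge2\tau k$ and $t_{2k+1}>2\tau(k+1)$. Thus $t_{J-1}>2T$ for $J=2\lceil T/\tau\rceil\le4T/\tau$. Since $p\ge1/4$, we have $\omega\le4/\sqrt{\kappa-1}$, and (D.1) gives the claim. ∎

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- D. Bertsekas. Incremental proximal methods for large scale convex optimization. *Mathematical Programming*, 2011.
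- S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 2011.
- P. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 2015.
- L. Condat and P. Richtárik. RandProx: Primal-dual optimization algorithms with randomized proximal updates. ICLR, 2023.
- A. Defazio. A simple practical accelerated method for finite sums. NeurIPS, 2016.
- W. Deng and W. Yin. On the global and linear convergence of the generalized alternating direction method of multipliers. *Journal of Scientific Computing*, 2016.
- P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1981.
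- A. Elgabli, J. Park, A. S. Bedi, M. Bennis and V. Aggarwal. GADMM: Fast and communication efficient framework for distributed machine learning. arXiv:1909.00047, 2019.
- M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. NeurIPS, 2021.
- P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 2017.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- H. Hendrikx. A principled framework for the design and analysis of token algorithms. AISTATS, 2023.
- H. Hendrikx, F. Bach and L. Massoulié. Accelerated decentralized optimization with local updates for smooth and strongly convex objectives. AISTATS, 2019.
- F. Iutzeler, P. Bianchi, P. Ciblat and W. Hachem. Asynchronous distributed optimization using a randomized alternating direction method of multipliers. CDC, 2013.
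- Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.
- D. Kovalev, E. Gasanov, A. Gasnikov and P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.
- D. Kovalev, E. Borodich, A. Gasnikov and D. Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031, 2024.
- J. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.
- X. Mao, K. Yuan, Y. Hu, Y. Gu, A. Sayed and W. Yin. Walkman: A communication-efficient random-walk algorithm for decentralized optimization. *IEEE Transactions on Signal Processing*, 2020.
- K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
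- A. Nabli and E. Oyallon. DADAO: Decoupled accelerated decentralized asynchronous optimization. ICML, 2023.
- D. Nagaraj, P. Jain and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. ICML, 2019.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
- M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publications of the Faculty of Science, University of Brno*, 1960.
- O. Shamir. Without-replacement sampling for stochastic gradient methods. NeurIPS, 2016.
- Z. Song et al. Communication-efficient topologies for decentralized learning with O(1) consensus rate. NeurIPS, 2022.
- E. Wei and A. Ozdaglar. On the O(1/k) convergence of asynchronous distributed alternating direction method of multipliers. GlobalSIP, 2013.
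- B. He and X. Yuan. On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method. *SIAM Journal on Numerical Analysis*, 2012.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
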